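\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\relbd}{relbd}
\DeclareMathOperator{\conv}{conv}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\D}{\boldsymbol{\Delta}}
\newcommand{\tx}{\bar{\boldsymbol{t}}^{x}}
\newcommand{\Cy}{\boldsymbol{C}^{y}}
\newcommand{\lKL}{\ell_{\mathrm{KL}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\title{A Short Proof of the Existence Criterion\\ for Direct Density Ratio Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback--Leibler Importance Estimation Procedure (KLIEP) compares two samples from an exponential family by minimizing a log-sum-exp loss. Banzato, Drton, Saraf-Poor and Shi showed that the position of one point relative to a polytope decides whether this loss has a minimum, has an unattained finite infimum, or is unbounded from below. We prove all three cases at once. Along a minimizing sequence, the terms of the exponentiated loss have a limit point, and two one-line computations identify the support of this limit. The theorem is then read off from the support. The proof needs no separating hyperplane, no coercivity estimate and no reduction to full dimension. The same limit gives the dual norm threshold for the regularized estimator without the minimax theorem.
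\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose we observe independent i.i.d.~samples $\bs{X}_1,\dots,\bs{X}_{n_x}\sim P$ and $\bs{Y}_1,\dots,\bs{Y}_{n_y}\sim Q$, where $P$ and $Q$ lie in an exponential family whose sufficient statistic $\mathbf{t}$ takes values in $\mathbb{R}^k$. The Kullback--Leibler Importance Estimation Procedure (KLIEP) fits the density ratio of $P$ and $Q$ without fitting either density \citep{SSK12}. \citet{Liu14} and \citet{Liu17} use it to detect changes between two graphical models.

The KLIEP estimator is defined as a minimizer and may fail to exist. The main theorem of \citet{BDSS25} describes when this happens in terms of the point and the polytope
\begin{equation}\label{eq:data}
\tx=\frac{1}{n_x}\sum_{i=1}^{n_x}\mathbf{t}(\bs{X}_i),
\qquad
\Cy=\conv\{\bs{t}^y_1,\dots,\bs{t}^y_{n_y}\},
\quad\text{where }\bs{t}^y_j=\mathbf{t}(\bs{Y}_j).
\end{equation}
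The loss is bounded from below exactly when $\tx\in\Cy$, and it has a minimizer exactly when $\tx$ is in the relative interior of $\Cy$.

These criteria have classical counterparts for maximum likelihood estimation in exponential families \citep{BN78,Brown86}, and they are well known in geometric programming \citep[Section~1.1]{BLNW20}. The usual proof treats the four implications separately, and two of them carry most of the work. Unboundedness is derived from a separating hyperplane or from Farkas' lemma. A minimizer is found by restricting the loss to a suitable subspace and showing that it is coercive there. This is the route of \citet{BDSS25} and \citet{BLNW20}; \citet[Proposition~19]{Dym26} gives a concise version of the coercivity step for interior points. \citet[Section~2.2]{BL00} obtain the boundedness criterion without separation by first constructing approximate critical points.

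In this paper, we replace the four arguments by one. Instead of asking whether a minimizing sequence of parameters converges, we follow the individual terms of the exponentiated loss, which are bounded for every dataset. Their limit turns out to be a vector of largest support among all nonnegative weights that balance the second sample at $\tx$, and this fact contains both criteria.

The two computations involved have precedents. Optimizing over the closure of an exponential family and then differentiating along a tilt is a step in the duality theorem of \citet{DDL97}. In invariant theory, our limit corresponds to a vector of minimal norm in an orbit closure \citep{KN79}, and the product in~\eqref{eq:product} is an invariant monomial. The closest account we know is that of \citet[Section~3]{AKRS21}, which treats integer exponents and deduces the description of unstable vectors by monomials from the polytope criterion. Our contribution is the observation that the two computations by themselves prove the full criterion, for arbitrary real data.

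Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:exist} gives the proof and then adapts it to norm penalties. Section~\ref{sec:dis} compares it with the usual argument.

\section{The KLIEP loss and balancing weights}
\label{sec:prelim}

The density ratio of $P$ and $Q$ is proportional to $\exp\{\D^\top\mathbf{t}(\bs{x})\}$, where $\D$ is the difference of their natural parameters. Throughout, the index $j$ runs over $1,\dots,n_y$.

\begin{definition}[KLIEP]
A KLIEP estimator is a global minimizer over $\D\in\mathbb{R}^k$ of the loss
\[
\lKL(\D)=-\D^\top\tx+\log\Bigl(\frac{1}{n_y}\sum_j\exp\{\D^\top\bs{t}^y_j\}\Bigr).
\]
\end{definition}

We put $\bs{u}_j=\bs{t}^y_j-\tx$ and work with the exponentiated loss
\begin{equation}\label{eq:F}
F(\D)=n_y\exp\{\lKL(\D)\}=\sum_j\exp\{\D^\top\bs{u}_j\}.
\end{equation}
The functions $F$ and $\lKL$ have the same minimizers, and $\lKL$ is bounded from below if and only if $\inf F>0$.

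Call a vector $\bs{\alpha}\in[0,\infty)^{n_y}$ \emph{balancing} if $\sum_j\alpha_j\bs{u}_j=\bs{0}$; the zero vector is allowed. Write $\bs{\alpha}>\bs{0}$ if every entry is positive. The relative interior $\relint(\Cy)$ is the interior of $\Cy$ within its affine hull, and $\relbd(\Cy)=\Cy\setminus\relint(\Cy)$. The following textbook description of a polytope is quoted without proof by \citet{BDSS25}. We prove it for completeness.

\begin{lemma}\label{lem:weights}
We have $\tx\in\Cy$ if and only if some $\bs{\alpha}\ne\bs{0}$ is balancing, and $\tx\in\relint(\Cy)$ if and only if some $\bs{\alpha}>\bs{0}$ is balancing.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Once $\bs{\alpha}$ is scaled to have sum one, the first claim is the definition of the convex hull. If $\tx\in\relint(\Cy)$, then for small $\varepsilon>0$ the point $\tx-\varepsilon\sum_j\bs{u}_j$ is a convex combination $\sum_j\beta_j\bs{t}^y_j$, and the positive vector $(\beta_j+\varepsilon)_j$ is balancing. Conversely, the map $\bs{\beta}\mapsto\sum_j\beta_j\bs{t}^y_j$ from the hyperplane $\{\sum_j\beta_j=1\}$ to the affine hull of $\Cy$ is affine and onto, hence open. It therefore sends the positive vectors of the hyperplane into $\relint(\Cy)$.
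\end{proof}

\section{Existence via limiting weights}
\label{sec:exist}

\subsection{KLIEP estimators}

We now prove Theorem~1 of \citet{BDSS25}. No assumption is made on the data: the points $\bs{t}^y_j$ may repeat, and $\Cy$ may have any dimension.

\begin{theorem}\label{thm:main}
For $\tx$ and $\Cy$ as in~\eqref{eq:data}, the loss $\lKL$
\begin{enumerate}[itemsep=-.25ex,label=(\roman*)]
\item has a global minimizer if and only if $\tx\in\relint(\Cy)$;
\item is bounded from below but has no global minimizer if and only if $\tx\in\relbd(\Cy)$;
\item is unbounded from below if and only if $\tx\notin\Cy$.
\end{enumerate}
\end{theorem}

The proof studies the limit $\bs{w}$ of the vector of terms in~\eqref{eq:F} as $F$ approaches its infimum. The one-dimensional example of \citet{BDSS25} shows what to expect.

\begin{ex}
Let the points $\bs{t}^y_j$ be $-1,0,1,2$. For $\tx=1$, the function $F$ is minimal at $\log s$, where $s>0$ solves $s^3=s+2$, and $\bs{w}=(s^{-2},s^{-1},1,s)$. For $\tx=2$ and $\tx=3$, the infimum is approached as $\D\to+\infty$, and $\bs{w}$ equals $(0,0,0,1)$ and $(0,0,0,0)$, respectively. So cases (i), (ii) and (iii) correspond to full, partial and empty support of $\bs{w}$.
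\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a sequence $(\D_m)$ with $F(\D_m)\to\inf F$, taking it constant if $F$ has a minimizer. The terms of $F(\D_m)$ are positive and have a bounded sum. After passing to a subsequence, we therefore have
\begin{equation}\label{eq:limit}
\exp\{\D_m^\top\bs{u}_j\}\to w_j\in[0,\infty)\quad\text{for all }j,
\qquad\sum_j w_j=\inf F.
\end{equation}

First, $\bs{w}$ is balancing. Indeed, for every $\bs{h}\in\mathbb{R}^k$,
\begin{equation}\label{eq:shift}
\sum_j w_j\exp\{\bs{h}^\top\bs{u}_j\}=\lim_{m\to\infty}F(\D_m+\bs{h})\ge\inf F=\sum_j w_j.
\end{equation}
The left side is thus minimal at $\bs{h}=\bs{0}$, so its gradient there, $\sum_j w_j\bs{u}_j$, vanishes.

Second, if $\bs{\alpha}$ is balancing, then $w_j>0$ whenever $\alpha_j>0$, because
\begin{equation}\label{eq:product}
\prod_{j:\,\alpha_j>0}w_j^{\alpha_j}=\lim_{m\to\infty}\exp\Bigl\{\D_m^\top\sum_j\alpha_j\bs{u}_j\Bigr\}=1.
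\end{equation}

So $\bs{w}$ is a balancing vector whose support contains that of every other one, and Lemma~\ref{lem:weights} becomes
\[
\tx\in\Cy\iff\bs{w}\ne\bs{0},
\qquad\qquad
\tx\in\relint(\Cy)\iff\bs{w}>\bs{0}.
\]
By~\eqref{eq:limit}, $\bs{w}\ne\bs{0}$ means $\inf F>0$, which proves (iii). If $F$ has a minimizer, then $\bs{w}>\bs{0}$ because the sequence is constant. Conversely, if $\bs{w}>\bs{0}$, then $(\log w_j)_j$ is a limit of points of the linear subspace $\{(\D^\top\bs{u}_j)_j:\D\in\mathbb{R}^k\}$ of $\mathbb{R}^{n_y}$. Hence it equals $(\hat{\D}^\top\bs{u}_j)_j$ for some $\hat{\D}$, and $F(\hat{\D})=\sum_j w_j=\inf F$. This proves (i), and (ii) is the remaining case.
\end{proof}

\subsection{Regularized KLIEP estimators}

Let $\|\cdot\|$ be any norm on $\mathbb{R}^k$, with dual norm $\|\bs{v}\|_{\#}=\max\{\bs{h}^\top\bs{v}:\|\bs{h}\|\le1\}$. For $\lambda\ge0$, define
\[
\ell_\lambda(\D)=\lKL(\D)+\lambda\|\D\|,
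\qquad
\lambda^{\#}=\min_{\bs{t}\in\Cy}\|\tx-\bs{t}\|_{\#}.
\]
\citet{BDSS25} use the minimax theorem to show that $\lambda^{\#}$ is the critical value of the tuning parameter. The shift in~\eqref{eq:shift} can take the place of that theorem.

\begin{theorem}\label{thm:reg}
The loss $\ell_\lambda$ is bounded from below if and only if $\lambda\ge\lambda^{\#}$. It has a global minimizer whenever $\lambda>\lambda^{\#}$.
\end{theorem}

If $\tx\in\Cy$, then $\lambda^{\#}=0$, and the case $\lambda=0$ is settled by Theorem~\ref{thm:main}. The two theorems together thus cover every assertion in Theorem~2 of \citet{BDSS25}.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\bs{t}^*\in\Cy$ attain the minimum that defines $\lambda^{\#}$. Since $\bs{t}^*-\tx$ is a convex combination of the $\bs{u}_j$,
\begin{equation}\label{eq:lower}
\lKL(\D)+\log n_y\ge\max_j\D^\top\bs{u}_j\ge\D^\top(\bs{t}^*-\tx)\ge-\lambda^{\#}\|\D\|.
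\end{equation}
Hence $\ell_\lambda$ is bounded from below for $\lambda\ge\lambda^{\#}$. For $\lambda>\lambda^{\#}$, it is continuous with bounded sublevel sets, so it has a minimizer.

Now suppose that $\ell_\lambda$ is bounded from below. Then
\[
F_\lambda(\D)=n_y\exp\{\ell_\lambda(\D)\}=\sum_j\exp\{\D^\top\bs{u}_j+\lambda\|\D\|\}
\]
has an infimum $W>0$. As in~\eqref{eq:limit}, choose a minimizing sequence $(\D_m)$ along which the terms converge to numbers $w_j\ge0$ with sum $W$. For $\bs{h}\in\mathbb{R}^k$ and $a\ge0$, the triangle inequality gives
\[
\sum_j w_j\exp\{a(\bs{h}^\top\bs{u}_j+\lambda\|\bs{h}\|)\}\ge\limsup_{m\to\infty}F_\lambda(\D_m+a\bs{h})\ge W.
\]
The left side equals $W$ at $a=0$, so its derivative there is nonnegative. For the point $\bs{t}=\sum_j w_j\bs{t}^y_j/W$ of $\Cy$, this says that $\bs{h}^\top(\tx-\bs{t})\le\lambda\|\bs{h}\|$. As $\bs{h}$ was arbitrary, $\lambda^{\#}\le\|\tx-\bs{t}\|_{\#}\le\lambda$.
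\end{proof}

By~\eqref{eq:lower}, the loss decreases at most linearly. Adding $\lambda_1\|\D\|_1+\lambda_2\|\D\|_2^2$ with $\lambda_1\ge0$ and $\lambda_2>0$ therefore always produces a minimizer, which recovers the elastic net result in Theorem~3 of \citet{BDSS25}.

\section{Discussion}
\label{sec:dis}

Beyond Lemma~\ref{lem:weights}, which the usual proof also uses, our proof of Theorem~\ref{thm:main} rests on three facts about Euclidean space: a bounded sequence has a convergent subsequence, a gradient vanishes at a minimum, and a linear subspace is closed. The table shows where each implication comes from.

\begin{center}
\begin{tabular}{lll}
\toprule
Implication & Usual proof & This paper\\
\midrule
minimizer $\Rightarrow\tx\in\relint(\Cy)$ & gradient at the minimizer & \eqref{eq:shift}\\
bounded below $\Rightarrow\tx\in\Cy$ & separation, then a limit along a ray & \eqref{eq:shift}\\
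$\tx\in\Cy\Rightarrow$ bounded below & bound by the largest term & \eqref{eq:product}\\
$\tx\in\relint(\Cy)\Rightarrow$ minimizer & projection, growth rate, coercivity & \eqref{eq:product}, then logarithms\\
\bottomrule
\end{tabular}
\end{center}

In the usual proof, the first and third implications are easy, while the second and fourth need tools of their own. Once the limit $\bs{w}$ has been taken, the computation that proves each easy implication proves a harder one as well.

The argument is qualitative and relies on $F$ having finitely many terms, as an empirical loss always does. Growth estimates remain the appropriate tool when one also wants a bound on the norm of a minimizer; see \citet[Section~2]{BLNW20}.

\end{document}
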